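\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{The critical surface of Hopfield networks\\ with diluted patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hopfield model with $N$ neurons, a number of patterns proportional to $N$ and no external field. Pattern entries are independent, and each is non-zero with probability $\gamma/(2N^\theta)$. The non-zero entries follow a symmetric sub-Gaussian law, for instance Gaussian or binary. For every $\theta\in[0,1]$, from the fully connected network down to finite connectivity, we determine exactly where ergodicity breaks. The answer depends on one explicit number $\Lambda$, computed from a single isolated pattern. If $\Lambda\le1$, the overlap vanishes and the patterns contribute additively to the free energy. At every point with $\Lambda>1$ both properties fail, and the onset of the overlap is continuous. For $\Lambda<1$ we prove a central limit theorem for the overlap, with variance $1/(1-\Lambda)$, and for its restriction to any macroscopic set of neurons fixed in advance. For $\theta<1$ the result corrects the surface predicted by Agliari, Asti, Barra, Burioni and Uguzzoni. For $\theta=1$ it proves the cross-talk transition predicted for multitasking networks near saturation.
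\end{abstract}

\section{Introduction}

When most entries of the patterns stored in a Hopfield network are blank, each pattern couples only a small group of neurons, and the network becomes a superposition of random cliques. Such a network can recall many patterns at once, provided that the cliques do not disturb one another. The basic question is at which load and noise level their interference turns the system into a spin glass.

Agliari, Asti, Barra, Burioni and Uguzzoni \cite{source} raised this question for Gaussian entries kept with probability $\gamma/(2N^\theta)$. They proposed a critical surface and formulas for the overlap fluctuations, using a replica symmetric approximation. At finite connectivity ($\theta=1$) and for binary entries, the replica and cavity computations of \cite{immune,sollich} predict a continuous transition from parallel retrieval to a phase with cross-talk. It is placed where the paramagnetic solution becomes linearly unstable.

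The rigorous theory is well developed for undiluted patterns. Talagrand \cite{talagrand} reached the line $\beta(1+\sqrt\alpha)=1$ of Amit, Gutfreund and Sompolinsky \cite{ags} from the high-temperature side; see \cite{barraguerra} for Gaussian patterns. The limiting free energy is now known to exist, and has been identified at all temperatures \cite{ccm,ali,barradurante}. Among sparse systems, the critical point of the Viana--Bray model was found in \cite{gt}. The M\'ezard--Parisi formula has been proved for classes of diluted models obeying the Franz--Leone interpolation bound \cite{panchenko,openai}, a bound that is not known for Hebbian cliques. For other classes of random factor graphs, the end of the paramagnetic phase has been characterized through a variational problem over distributions or through a recovery threshold \cite{ckpz,charting,mss}. These characterizations do not decide whether it coincides with the linear instability, also called the Kesten--Stigum bound. Linear stability is indeed not always sufficient: for binary spins on hypertrees, reconstruction can occur before that bound \cite{gupol} (see also \cite{gu}).

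In this paper we prove that, for Hebbian cliques, the linear instability is the true transition. This holds in zero field and at linear load, for all $0\le\theta\le1$ and all symmetric sub-Gaussian laws of the entries. We also obtain the overlap fluctuations at all temperatures above the critical one. To our knowledge the finite-connectivity transition had not been established for any such law. We do not compute the free energy inside the glassy phase.

Three arguments carry the proof. First, an isolated pattern is a ferromagnet up to a gauge transformation. A correlation inequality of Ding, Song and Sun \cite{dss} then shows that the linearized cavity recursion dominates the full one, which excludes an earlier transition. Second, beyond the surface, an interpolation in the style of Guerra \cite{guerra} produces a free-energy deficit without any convexity assumption. An entropy inequality converts this deficit into a non-zero overlap at the same parameters. Third, fluctuations are computed on a low-degree part of the Boltzmann weight, which we show to be a good approximation of the full weight.

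Section 2 defines the model and states the results. Section 3 analyses a single clique. Section 4 contains the statistical mechanics analysis on the two sides of the surface. Section 5 develops the fluctuation theory and completes the proofs, and Section 6 discusses what remains open.

\section{The model}

Fix $\alpha,\beta,\gamma>0$ and $\theta\in[0,1]$, with $\gamma\le2$ if $\theta=0$. Let $\zeta$ be a symmetric sub-Gaussian random variable with $\E\zeta^2=1$ and $\PP(\zeta=0)=0$. There are $L$ patterns, with $L/N\to\alpha$. Their entries $\xi_i^\mu$ are independent: each is a copy of $\zeta$ with probability $p=\gamma/(2N^\theta)$, and zero otherwise. With the normalization of \cite{source}, the partition function and the pressure are
\begin{equation}
Z=\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\frac12\sum_{\mu=1}^L(x^\mu\cdot\sigma)^2\Big),
\qquad x^\mu=\sqrt{\frac{\beta}{N^{1-\theta}}}\;\xi^\mu,
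\qquad A_N=\frac1N\E\log Z.
\end{equation}
Brackets denote the Gibbs average over independent replicas, $q_{12}=\sigma^1\cdot\sigma^2/N$ is the overlap, and $\Av$ is the uniform average over spins. We write $\cN$ for the standard Gaussian measure and set
\[
c=\frac\gamma2,\qquad b=\frac{\beta\gamma}2=\E|x^\mu|^2,\qquad w(x)=\Av_\sigma e^{(x\cdot\sigma)^2/2}.
\]

We now define the control parameter $\Lambda=\alpha\lambda$ and the pressure $A_0$ of non-interfering patterns.

\begin{itemize}
\item \underline{$0\le\theta<1$}. If $b<1$, let
\begin{equation}\label{eq:dense}
\lambda=\frac{b^2}{(1-b)^2},\qquad A_0=\log2-\frac\alpha2\log(1-b).
\end{equation}
If $b\ge1$, let $\lambda=A_0=+\infty$.

\item \underline{$\theta=1$}. Let $k$ be Poisson with mean $c$, and let $x_1,x_2,\dots$ be independent copies of $\sqrt\beta\,\zeta$, independent of $k$. Then
\begin{align}
\lambda&=c^2\,\E\left[\left(\frac{\int\cN(dz)\sinh(zx_1)\sinh(zx_2)\prod_{j=3}^{k+2}\cosh(zx_j)}{\int\cN(dz)\prod_{j=1}^{k+2}\cosh(zx_j)}\right)^{2}\right],\label{eq:sparse}\\
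A_0&=\log2+\alpha\,\E\log\int\cN(dz)\prod_{j=1}^k\cosh(zx_j).\nonumber
\end{align}
\end{itemize}

Let $\beta_c$ be the solution of $\Lambda=1$, with $\beta_c=\infty$ if there is none. For $\theta<1$,
\begin{equation}\label{eq:betac}
\beta_c=\frac{2}{\gamma(1+\sqrt\alpha)}.
\end{equation}
For $\theta=1$ the ratio in \eqref{eq:sparse} is, up to sign, a two-point function of a finite ferromagnet. By Griffiths' inequality and analyticity, its modulus increases strictly from $0$ to $1$ with $\beta$. Hence $\beta_c$ is unique, and it is finite exactly when the mean coordination number $\alpha\gamma^2/4$ exceeds one.

\begin{theorem}[Critical surface]\label{th:main}
Under the assumptions above:
\begin{enumerate}
\item[(a)] If $\Lambda\le1$, then $A_N\to A_0$. Moreover, for each $\delta>0$ there is $\kappa>0$ such that $\<\one\{|q_{12}|>\delta\}\>\le e^{-\kappa N}$ with probability tending to one.
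\item[(b)] If $\Lambda>1$, then $\limsup_N A_N<A_0$ and $\liminf_N\E\<q_{12}^2\>>0$.
\item[(c)] If $\beta_c<\infty$, then $\lim_{\beta\downarrow\beta_c}\limsup_N\E\<q_{12}^2\>=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Fluctuations]\label{th:fluct}
Assume in addition that $\Lambda<1$.
\begin{enumerate}
\item[(a)] The random variables $\log Z-N\log2-\sum_\mu\log w(x^\mu)$ are tight.
\item[(b)] Let $B=B_N$ be deterministic sets of neurons with $|B|/N\to s\in(0,1]$, and let $Q^B_{12}=|B|^{-1/2}\sum_{i\in B}\sigma_i^1\sigma_i^2$. For every integer $m\ge1$, $\<(Q^B_{12})^m\>$ converges in probability to the $m$-th moment of the centered Gaussian law with variance
\begin{equation}\label{eq:variance}
v=1+\frac{s\Lambda}{1-\Lambda}.
\end{equation}
In particular, $N\<q_{12}^2\>\to1/(1-\Lambda)$ in probability.
\end{enumerate}
\end{theorem}

\begin{corollary}[Cross-talk]\label{cor}
Let $\theta=1$. Let $d_N$ be the total variation distance between two laws of the spins in the support of $\xi^1$: the one in the full network, and the one in the network that stores $\xi^1$ alone. Then $\E d_N\to0$ if $\Lambda\le1$, while $\liminf_N\E d_N>0$ if $\Lambda>1$.
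\end{corollary}

The surface proposed in \cite{source} is $\beta\sqrt{\gamma/2}\,N^{\theta/2}(1+\sqrt\alpha)=1$. It agrees with \eqref{eq:betac} only in the absence of dilution. The difference can be traced to the factorization of the number of links used there. That step treats the non-zero entries as filling a complete bipartite graph on a fraction $\sqrt p$ of the neurons and of the patterns. For such a network the role of $b$ is played by $\beta\sqrt{\gamma/2}\,N^{\theta/2}$.

Below, $C$ and $\kappa$ denote positive constants independent of $N$, which may change from line to line. We shall use the a priori bound
\begin{equation}\label{eq:Hstar}
\E H_*^2\le CN^2,\qquad H_*=\max_\sigma\sum_\mu(x^\mu\cdot\sigma)^2 .
\end{equation}
For $\theta=1$ it follows from $H_*\le\sum_\mu\|x^\mu\|_1^2$. For $\theta<1$ we use $H_*\le N\|X\|^2$, where $X=(x_i^\mu)$. Seginer's theorem \cite{seginer} states that, for a matrix with i.i.d.\ centered entries, $\E\|X\|^4$ is at most a constant times the expected fourth power of the largest Euclidean norm of a row or column. That expectation is bounded by Bernstein's inequality, since $pN$ grows as a power of $N$.

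\section{Analysis of a single clique}

\subsection{The hidden variable}

Let $\psi_x(\sigma)=e^{(x\cdot\sigma)^2/2}/w(x)$ be the Gibbs density of one pattern $x$. By Gaussian linearization,
\begin{equation}\label{eq:psi}
\psi_x(\sigma)=\int\rho_x(dz)\prod_i\big(1+\sigma_i\tanh(zx_i)\big)=\sum_{S}\Gamma_S\,\sigma_S,
\end{equation}
where $S$ runs over sets of neurons, $\sigma_S=\prod_{i\in S}\sigma_i$, and
\[
\rho_x(dz)=\frac{\prod_i\cosh(zx_i)}{w(x)}\,\cN(dz),\qquad
\Gamma_S=\int\rho_x(dz)\prod_{i\in S}\tanh(zx_i).
\]
The correlation $\Gamma_S$ vanishes for odd $|S|$. For even $|S|$ it equals $\prod_{i\in S}\operatorname{sign}(x_i)$ times a number in $[0,1]$ that depends only on the moduli $|x_j|$. Averaging over the signs gives $\E\psi_x(\sigma)=1$ for every $\sigma$. Note also that $\psi_x\ge1/w(x)$.

Given $x$, draw $z,z'$ independently from $\rho_x$ and put
\[
u_i=\tanh(zx_i)\tanh(z'x_i),\qquad U=\sum_i|u_i|,\qquad
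\lambda_N=\E\sum_{i\ne j}\Gamma_{ij}^2=\E\sum_{i\ne j}u_iu_j .
\]

For $\theta=1$, the number $k$ of non-zero entries is binomial with mean $c$. We have $U\le k$ and $\log w\le\|x\|_1^2/2$.

For $\theta<1$, \emph{we assume $b<1$ from now on}, except in the last paragraph of Section \ref{sec:overlap}. Fix $b'\in(b,1)$. By Bernstein's inequality, $\PP(|x|^2>b')\le e^{-\kappa N^{1-\theta}}$. In view of \eqref{eq:Hstar}, none of our statements is affected if we condition every pattern on $|x|^2\le b'$, and we do so. The law of $x$ remains invariant under permutations and sign changes of its entries.

The function $e^{-y^2/2}\cosh y$ decreases in $|y|$. Hence $w(x)\le(1-|x|^2)^{-1/2}$, and under $\rho_x$ the variable $|z|$ is stochastically dominated by the modulus of a centered Gaussian with variance $1/(1-b')$. Moreover $U\le|zz'|$. In probability, $\max_i|x_i|\to0$ and $|x|^2\to b$. Therefore $w\to(1-b)^{-1/2}$, and $\rho_x$ converges to the centered Gaussian law with variance $1/(1-b)$.

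In both regimes we conclude that, for some $\delta_0\in(0,1)$,
\begin{equation}\label{eq:basic}
\E e^{\delta_0U}\le C,\qquad \E(\log w)^2\le C,\qquad \lambda_N\to\lambda,\qquad \log2+\alpha\,\E\log w\to A_0 .
\end{equation}

For $\theta<1$ we also need a Gaussian approximation. By Lyapunov's theorem, uniformly in $y,y'\in[-1,1]^N$, the pair $(x\cdot y,x\cdot y')$ is asymptotically Gaussian, with covariance equal to $b/N$ times the Gram matrix of $y,y'$. Bounded continuous test functions may be multiplied by $\psi_x(\sigma)$, because
\begin{equation}\label{eq:ui}
\E\psi_x(\sigma)^{1+\eps}\le\big(1-(1+\eps)b'\big)^{-1/2}
\end{equation}
for small $\eps>0$. This tilt changes the limiting variance of $x\cdot\sigma$ from $b$ to
\[
r=\frac b{1-b}=\sqrt\lambda .
\]

\subsection{The two-replica kernel}

Let $\Phi=\E\,\psi_x(\sigma^1)\psi_x(\sigma^2)$, and write $q=q_{12}$ and $Q=\sqrt N q$.

\begin{lemma}\label{lem:kernel}
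For $|q|\le\delta_0$ we have $\Phi\le1+\lambda_Nq^2/2+Cq^4$. Moreover,
\[
\Av_{\sigma^1,\sigma^2}\Big|\Phi-1-\frac{\lambda_N}2\,\frac{Q^2-1}{N-1}\Big|\le\frac C{N^2}.
\]
\end{lemma}

\begin{proof}
Put $\tau_i=\sigma_i^1\sigma_i^2$. Averaging \eqref{eq:psi} over the signs gives $\Phi=\E\prod_i(1+\tau_iu_i)$. The vector $u$ is exchangeable and has the same law as $-u$, and no two of its entries have opposite signs.

A uniformly random permutation of $\tau$ is negatively associated \cite{jp}. This implies that the mean of a product of non-negative functions of distinct coordinates, all monotone in the same direction, is at most the product of their means. Thus
\[
\Phi\le\E\prod_i(1+qu_i)\le1+\frac{\lambda_N}2q^2+\sum_{n\ge4}\frac{|q|^n\,\E U^n}{n!},
\]
and the first claim follows from \eqref{eq:basic}.

For the second claim, fix $u$ and average $\prod_i(1+\tau_iu_i)$ over permutations and over the global sign of $u$. The result is $\sum_{n\text{ even}}e_n(u)K_n(\tau)$, where $e_n$ is the elementary symmetric polynomial and $K_n=e_n(\tau)/\binom Nn$. In particular $K_2=(Q^2-1)/(N-1)$. The $K_n$ are orthogonal, with $\Av K_n^2=1/\binom Nn$. We have $|e_n(u)|\le U^n/n!$ and $n!\binom Nn\ge(N/e)^n$. So the sum of the terms with $n\ge4$ has squared $L^2$ norm at most $\sum_{n\ge4}(eU^2/N)^n/n!$.

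If $U^2\le N$, the $L^1$ norm of this sum is therefore at most $CU^4/N^2$. If $U^2>N$, we use instead that the full sum is non-negative with mean one. This bounds the same $L^1$ norm by $2+CU^2/N\le CU^4/N^2$. It remains to average over $u$.
\end{proof}

\subsection{The cost of one more pattern}

Let $G$ be any probability measure on $\{\pm1\}^N$; in this subsection brackets refer to $G$. Define
\[
\Delta(G)=-\E_x\log\<\psi_x\>=\E_x\,\varphi(y),\qquad y=\<\psi_x\>-1,\qquad\varphi(y)=y-\log(1+y).
\]
Then $0\le\Delta(G)\le\E\log w\le C$. The next lemma compares this cost with the overlap.

\begin{lemma}\label{lem:cost}
(i) For all $G$ and all $R\ge0$,
\[
\Delta(G)\le C\Big(\<q_{12}^2\>+\frac1N+e^{R^2}\<\one\{|q_{12}|>\delta_0\}\>+e^{-\kappa R^2}\Big).
\]
(ii) Let $0<\lambda'<\lambda$. For every sufficiently small $\bar q>0$, uniformly in $G$ as $N\to\infty$,
\[
\Delta(G)\ge\frac{\lambda'}4\big(2\bar q\,\<q_{12}\>-\bar q^{\,2}\big)-o(1).
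\]
\end{lemma}

\begin{proof}[Proof for $\theta=1$]
Put $\omega=\<q_{12}^2\>^{1/2}$. Given $k$ and the list of the non-zero moduli, the signs are uniform and the positions form a sample without replacement. Sampling with replacement instead costs $O(k^2/N)$ in total variation.

(i) We have $\varphi(y)\le y^2$ for $y\ge-1/2$, and $\varphi(y)\le\log w$ otherwise. Hence $\varphi(y)\le(1+4\log w)y^2$. The sign average of $y^2$ is $\sum_{S\ne\emptyset}\Gamma_S^2\<\sigma_S\>^2$. The position average of $\<\sigma_S\>^2$ is $\<q_{12}^{|S|}\>+O(k^2/N)$. At most $2^k$ sets contribute, all of even size, so $\Delta(G)\le C(\omega^2+1/N)$.

(ii) Keeping only the sets with $|S|=2$ gives $\E y^2\ge\lambda\omega^2/2-o(1)$.

In $\E y^3$, the sign average retains the triples $(S_1,S_2,S_3)$ of non-empty even sets that cover each site zero or two times. Let $n_{ab}=|S_a\cap S_b|$. Such a triple contributes
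\[
\<q_{12}^{n_{12}}q_{13}^{n_{13}}q_{23}^{n_{23}}\>+O(k^2/N),
\]
times a coefficient in $[0,1]$. The three exponents have the same parity, and at most one of them vanishes. The bracket is therefore bounded by $\<|q_{12}q_{13}q_{23}|\>$ or by $\<q_{12}^2q_{13}^2\>$. The first of these is at most $\omega^3$ by the Cauchy--Schwarz inequality. So is the second, because for fixed $\sigma^1$ the average of $q_{13}^2$ over $\sigma^3$ is $N^{-2}\sum_{i,j}\sigma^1_i\sigma^1_j\<\sigma_i\sigma_j\>\le\omega$. There are at most $8^k$ triples, so $\E y^3\le C\omega^3+o(1)$.

For $0<t\le1$ and $y>-1$, convexity and Taylor's formula give
\[
\varphi(y)\ge\frac{\varphi(ty)}t\ge\frac{ty^2}2-\frac{t^2y^3}3 .
\]
Hence $\Delta(G)\ge t\omega^2(\lambda/4-Ct\omega)-o(1)$. Choose $\omega_0>0$ with $C\omega_0\le(\lambda-\lambda')/4$, and take $t=\min(1,\omega_0/\omega)$. For $\bar q\le\omega_0/2$ we obtain
\[
\Delta(G)+o(1)\ge\frac{\lambda'}4\,\omega\min(\omega,\omega_0)\ge\frac{\lambda'}4(2\bar q\omega-\bar q^{\,2}).
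\]
Finally, $\omega\ge\<q_{12}\>$.
\end{proof}

\begin{proof}[Proof for $\theta<1$]
(i) Let $\psi'_x$ be the part of the integral \eqref{eq:psi} with $|z|\le R$, and let $y'=\<\psi'_x\>-1$. Then $\E|y-y'|\le2e^{-\kappa R^2}$. Since $1+y\ge\sqrt{1-b'}$,
\[
\varphi(y)\le C\min(y^2,|y|)\le C\big(y'^2+|y-y'|\big).
\]
The kernel $\Phi'=\E\psi'_x(\sigma^1)\psi'_x(\sigma^2)$ is at most $\Phi$. It is also at most $e^{R^2}$, because $U\le|zz'|$. Now $\E y'^2=\<\Phi'\>-1+2\E|y-y'|$, and Lemma \ref{lem:kernel} gives the claim.

(ii) Put $m=\<\sigma\>$ and $q_*=\<q_{12}\>=|m|^2/N$. We may assume $q_*\ge\bar q/2$, since $\Delta\ge0$. Let
\[
W=\frac{x\cdot m}{\sqrt{bq_*}},\qquad V(\sigma)=\frac{(\sigma\cdot m)^2}{N^2q_*}\in[0,1].
\]
Then $\E W^2\le1$ and $\<V\>\ge q_*$. For fixed $t>0$, the Gaussian approximation gives
\[
\E\,\psi_x(\sigma)e^{-tW^2/2}=\big(1+t+trV(\sigma)\big)^{-1/2}+o(1),
\]
uniformly in $\sigma$ and $G$. By Jensen's inequality, for small $t$,
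\begin{align*}
\Delta(G)&\ge-\frac t2-\log\E\big[\<\psi_x\>e^{-tW^2/2}\big]\\
&\ge-\frac t2+\frac12\log(1+t)+\frac{tr}2(1-Ct)\<V\>-o(1)
\;\ge\;-\frac{t^2}4+\frac{tr}2(1-Ct)q_*-o(1).
\end{align*}
Take $t=\sqrt{\lambda'}\,\bar q$, with $\bar q$ so small that $r(1-Ct)\ge\sqrt{\lambda'}$.
\end{proof}

\subsection{Information through a clique}

Let $O$ be a noisy observation of a uniform spin $\sigma$, and let $M=\E[\sigma\,|\,O]$. We call $J=\E M^2$ the \emph{information} of $O$. The observation is \emph{symmetric} if $M$ has a symmetric law. In that case $a=|M|$ is independent of $\sigma$, and observing $O$ amounts to observing $a$ together with a sign $y$ such that $\E[y\,|\,\sigma,a]=a\sigma$.

We use the following special case of \cite[Theorem 1.1]{dss}. Consider a finite Ising model with non-negative pair couplings, two distinct sites $0$ and $j$, and arbitrary fields $g$, possibly infinite, on the sites other than $j$. Then
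\begin{equation}\label{eq:dss}
0\le\frac12\Big(\E_g[\sigma_0\,|\,\sigma_j=1]-\E_g[\sigma_0\,|\,\sigma_j=-1]\Big)\le\E_{g=0}[\sigma_0\sigma_j].
\end{equation}
The lower bound is the FKG inequality. Part (ii) of the next lemma is an analogue, for cliques, of the subadditivity of information on trees \cite{ekps}.

\begin{lemma}\label{lem:info}
(i) Conditionally independent symmetric observations of one spin, with informations $J_1,\dots,J_n$, have a joint information $J$ that satisfies $1-J\ge\prod_j(1-J_j)$.

(ii) Let $(\sigma_0,\dots,\sigma_k)$ have density $\psi_x$. Suppose that $\sigma_1,\dots,\sigma_k$ are observed symmetrically, with independent noises and informations $J_1,\dots,J_k$. Then the joint information on $\sigma_0$ is at most $\sum_j\Gamma_{0j}^2J_j$.
\end{lemma}

\begin{proof}
In both parts we condition on the variables $a_j$.

(i) For $n=2$, a direct computation gives
\[
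1-J=\frac{(1-a_1^2)(1-a_2^2)}{1-a_1^2a_2^2}\ge(1-a_1^2)(1-a_2^2),
\]
the case $a_1=a_2=1$ being trivial. The joint observation is again symmetric, so we can iterate.

(ii) After a gauge transformation the model is ferromagnetic. Reveal $y_1,\dots,y_k$ in turn. Just before step $j$, the posterior law is the same ferromagnet with fields on the sites $1,\dots,j-1$. Under this law, the conditional mean of $\sigma_0$ given $\sigma_j$ is an affine function of $\sigma_j$. By \eqref{eq:dss}, its slope has modulus at most $|\Gamma_{0j}|$.

At step $j$, the increment of the posterior mean of $\sigma_0$ equals this slope times the increment of the posterior mean $m_j$ of $\sigma_j$. The latter has conditional variance
\[
\frac{\operatorname{Cov}(\sigma_j,y_j)^2}{\operatorname{Var}(y_j)}=\frac{a_j^2(1-m_j^2)^2}{1-a_j^2m_j^2}\le a_j^2 .
\]
The claim follows from the orthogonality of martingale increments.
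\end{proof}

\section{The statistical mechanics analysis}

We first isolate the part of the partition function that describes the interference among patterns, and interpret it through a planted system. We then show that large overlaps are exponentially rare in that system when $\Lambda\le1$. The last two subsections treat $\Lambda>1$.

\subsection{The associated planted system}

Let $G_\ell$ be the Gibbs measure built on the first $\ell$ patterns, and put
\[
Y_\ell=\Av_\sigma\prod_{\mu\le\ell}\psi_{x^\mu}(\sigma),\qquad D_\ell=-\E\log Y_\ell .
\]
We abbreviate $\nu(\sigma)=\prod_{\mu\le L}\psi_{x^\mu}(\sigma)$ and $Y=Y_L$. The sequence $Y_\ell$ is a positive martingale with mean one, and
\begin{equation}\label{eq:ZY}
Z=2^N\,Y\prod_\mu w(x^\mu),\qquad A_N=A_0-\frac{D_L}N+o(1),\qquad D_{\ell+1}-D_\ell=\E\Delta(G_\ell).
\end{equation}

As in \cite{ckpz,charting}, the \emph{planted law} $\PP^*$ is obtained by drawing $\sigma^*$ uniformly and then tilting the law of the patterns by $\nu(\sigma^*)$. It has the following properties.
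\begin{itemize}
\item Given $\sigma^*$, the patterns are independent and the moduli $|x_i^\mu|$ have their original law.
\item The marginal law of the patterns has density $Y$ with respect to $\PP$.
\item Given the patterns, $\sigma^*$ has law $G_L$.
\end{itemize}
For quantities invariant under the gauge transformations $(x_i^\mu,\sigma_i^*)\mapsto(s_ix_i^\mu,s_i\sigma_i^*)$, $s_i=\pm1$, we may fix $\sigma^*=(1,\dots,1)$.

\subsection{Absence of large overlaps}

In this subsection the limit $\alpha$ of $L/N$ is allowed to be zero.

\begin{proposition}\label{prop:planted}
Let $\Lambda\le1$ and $\delta\in(0,1)$. There are $\kappa>0$ and events $\cM=\cM_N$, depending only on the moduli $|x_i^\mu|$, such that $\PP(\cM^c)=O(N^{-n})$ for every $n$ and, for large $N$,
\[
\E\big[\one_\cM\,Y\<\one\{|q_{12}|>\delta\}\>\big]\le e^{-\kappa N}.
\]
\end{proposition}

\begin{proof}[Proof for $\theta=1$]
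\emph{Step 1: a few revealed spins carry little information.} Under $\PP^*$, reveal $\sigma^*$ on a random set $\mathcal R$ that contains each site independently with probability $\eps$. We claim that
\begin{equation}\label{eq:side}
\limsup_N\E^*\Big[\big(\E^*[\sigma_1^*\,|\,X,\mathcal R,\sigma^*_{\mathcal R}]\big)^2\Big]\le j(\eps),
\end{equation}
where $j(\eps)$ is the largest root in $[0,1]$ of $j=1-(1-\eps)e^{-\Lambda j}$. Since $\Lambda\le1$, we have $j(\eps)\to0$ as $\eps\to0$.

Consider the bipartite graph that joins each pattern to its support. Fix $t$, and reveal also all the spins at distance at least $2t$ from site $1$. This can only increase the expectation in \eqref{eq:side}. By the Markov property of $G_L$, only the data in the ball of radius $2t$ now matter.

If this ball is a tree, the product of the densities $\psi$ of its patterns has uniform average one. In that case, under $\PP^*$, the signs of these patterns are uniform, and given them the spins in the ball have this product as their density. Thus the ball and its spins converge in total variation to the following branching model. Each site has Poisson$(\alpha c)$ child patterns, and each pattern has Poisson$(c)$ child sites. The edge weights are independent copies of $\sqrt\beta\,\zeta$. The root spin is uniform, and the spins of the children of a pattern are drawn from its density $\psi$, conditionally on the parent spin.

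Let $j_t$ be the information on the root carried by the weighted tree, the spins revealed with probability $\eps$, and all the spins of generation $t$. Thus $j_0=1$. By spin-flip symmetry, every subtree provides a symmetric observation. By Lemma \ref{lem:info}(ii), in the tree with $t+1$ generations one child pattern of the root carries information at most
\[
j_t\,\E\sum_{i=1}^k\Gamma_{0i}^2=\frac\lambda c\,j_t .
\]
Here we used \eqref{eq:sparse} and the identity $\E[kf(k)]=c\,\E f(k+1)$. Lemma \ref{lem:info}(i), averaged over the Poisson number of child patterns, gives
\[
1-j_{t+1}\ge(1-\eps)e^{-\Lambda j_t}.
\]
Letting $t\to\infty$ proves \eqref{eq:side}.

\emph{Step 2: an exponential bound with probability one half.} Let $T=\<\one\{\sigma\cdot\sigma^*>\delta N\}\>$ and $\kappa_1=\eps^2\delta^2/32$. Given the patterns, draw a list of $\lceil e^{2\kappa_1N}\rceil$ independent samples from $G_L$. Outside an event of probability $o(1)$, two things hold.
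\begin{itemize}
\item If $T\ge e^{-\kappa_1N}$, some member $\sigma$ of the list satisfies $\sigma\cdot\sigma^*>\delta N$.
\item Every member satisfies $|\sum_{i\in\mathcal R}\sigma_i\sigma_i^*-\eps\,\sigma\cdot\sigma^*|\le\eps\delta N/4$.
\end{itemize}
The second statement follows from Hoeffding's inequality, which bounds the failure probability of each member by $2e^{-4\kappa_1N}$.

Let $\hat\sigma$ be the first member with $\sum_{i\in\mathcal R}\sigma_i\sigma_i^*>3\eps\delta N/4$, and let $\hat\sigma=0$ if there is none. Then
\[
\frac1N\E^*[\hat\sigma\cdot\sigma^*]\ge\frac\delta2\,\PP^*(T\ge e^{-\kappa_1N})-o(1).
\]
The estimator $\hat\sigma$ uses only $X$, $\mathcal R$, $\sigma^*_{\mathcal R}$ and independent randomness. By \eqref{eq:side}, the left side is therefore at most $\sqrt{j(\eps)}+o(1)$. Choosing $\eps$ small, we get $\PP^*(\log T<-\kappa_1N)\ge1/2$ for large $N$.

\emph{Step 3: concentration.} Fix $\sigma^*=(1,\dots,1)$. Deleting pattern $\mu$ changes $\log T$ by at most $t_\mu=\|x^\mu\|_1^2/2$, and each moment of $t_\mu$ is bounded uniformly in $N$. By Burkholder's inequality, $\log T-\E^*\log T$ is $O(\sqrt N)$ in every $L^n$. With Step 2, this gives $\E^*\log T\le-\kappa_1N+O(\sqrt N)$.

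Let $\cM$ be the event that $\sum_\mu t_\mu^2\le CN$, with $C$ large, and that the conditional mean of $\log T$ given the moduli is at most $-3\kappa_1N/4$. Then $\PP(\cM^c)=O(N^{-n})$ for all $n$. Given moduli in $\cM$, the bounded differences inequality shows that $T\le e^{-\kappa_1N/2}$ except with exponentially small probability. The expectation in the proposition equals $2\E^*[\one_\cM T]$, so it is exponentially small.
\end{proof}

\begin{proof}[Proof for $\theta<1$]
Here a truncated second moment suffices, as in Talagrand's treatment of the undiluted model \cite{talagrand}. We take for $\cM$ the whole space. Fix $\eps>0$ and let $f(y)=\min(y^2,K)$. Call $\sigma$ \emph{typical} if
\[
\log\nu(\sigma)\le\frac L2\big(r-\log(1+r)\big)+\eps N
\qquad\text{and}\qquad
\sum_\mu f(x^\mu\cdot\sigma)\ge Lr-\eps N .
\]
For $\sigma=\sigma^*$, both left sides are sums of i.i.d.\ terms under $\PP^*$. By \eqref{eq:ui}, these terms have a uniformly bounded exponential moment. Their means converge to $(r-\log(1+r))/2$ and to a number that tends to $r$ as $K\to\infty$, respectively. So, for $K$ large, $\sigma^*$ is typical except with exponentially small probability.

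Take two configurations with overlap $q$. Put $u=\sqrt{1+r^2q^2}$, and define $t\in[0,1]$ by $tr=1+r-u$. Since $b(1+r)=r$,
\[
(1+r)^2\big[(1-tb)^2-t^2b^2q^2\big]=u^2-t^2r^2q^2\ge1 .
\]
By the Gaussian approximation, uniformly in the pair,
\[
\E\,e^{t[f(x\cdot\sigma^1)+f(x\cdot\sigma^2)]/2}\le\big[(1-tb)^2-t^2b^2q^2\big]^{-1/2}+o(1)\le1+r+o(1).
\]
We bound $\nu(\sigma^1)\nu(\sigma^2)$ by the first condition of typicality, and apply the exponential Markov inequality to the second. For large $N$ this gives
\[
\E\big[\nu(\sigma^1)\nu(\sigma^2)\one\{\text{both typical}\}\big]\le e^{L(r-tr)+4\eps N}=e^{L(u-1)+4\eps N}.
\]
A uniform pair has overlap $q$ with probability at most $e^{-Nq^2/2}$. Since $\alpha r^2\le1$, the function $\alpha(u-1)-q^2/2$ has a strictly negative maximum on $\delta\le|q|\le1$.

Let $F$ be the event that both replicas are typical and $|q_{12}|>\delta$. For small $\eps$, we have shown that $\E[Y^2\<\one_F\>]$ is exponentially small. We conclude with
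\[
\E\big[Y\<\one\{|q_{12}|>\delta\}\>\big]\le2\,\PP^*(\sigma^*\text{ is not typical})+\E\big[Y^2\<\one_F\>\big]^{1/2}.\qedhere
\]
\end{proof}

\subsection{Free energy interpolation beyond the surface}

\begin{proposition}\label{prop:deficit}
If $1<\Lambda<\infty$, then $\liminf_N D_L/N>0$.
\end{proposition}

\begin{proof}
We trade patterns for random fields, following \cite{guerra,gt}. Let $\ell$ be Poisson with mean $aN$, let $g$ be a standard Gaussian vector, and set
\[
\tilde D(a,h)=-\frac1N\,\E\log\Av_\sigma\Big[e^{\sqrt h\,g\cdot\sigma-Nh/2}\prod_{\mu\le\ell}\psi_{x^\mu}(\sigma)\Big].
\]
If $G$ is the corresponding Gibbs measure, then $\partial_a\tilde D=\E\Delta(G)$. Gaussian integration by parts gives $\partial_h\tilde D=\E\<q_{12}\>/2$.

Choose $\lambda'<\lambda$ with $\Lambda'=\alpha\lambda'>1$. For small $\bar q$, Lemma \ref{lem:cost}(ii) yields
\[
\partial_a\tilde D-\lambda'\bar q\,\partial_h\tilde D\ge-\frac{\lambda'\bar q^{\,2}}4-o(1).
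\]
We integrate along $h=\lambda'\bar q(\alpha-a)$, for $0\le a\le\alpha$. At $a=0$ the spins are independent, and
\[
\tilde D(0,h)=\frac h2-\int\cN(dz)\log\cosh(\sqrt h\,z)=\frac{h^2}4+O(h^3).
\]
Hence
\[
\liminf_N\tilde D(\alpha,0)\ge\frac{\Lambda'(\Lambda'-1)}4\,\bar q^{\,2}-O(\bar q^{\,3}),
\]
which is positive for small $\bar q$. Since the increments of $D_\ell$ are bounded, $\tilde D(\alpha,0)=D_L/N+o(1)$.
\end{proof}

\subsection{From the free energy to the overlap}\label{sec:overlap}

By \eqref{eq:ZY}, a deficit shows only that the overlap is non-zero at some load below $\alpha$. The next inequality shows that it is non-zero at the load $\alpha$ itself.

\begin{lemma}\label{lem:tensor}
For all $N$ and all $\ell\ge1$, we have $D_\ell\le\ell\,(D_\ell-D_{\ell-1})$.
\end{lemma}

\begin{proof}
Use the planted law with $\ell$ patterns and $\sigma^*=(1,\dots,1)$. It is a product measure, and $\E^*F=\E[Y_\ell F]$ for every gauge invariant function $F$ of the patterns. Let $f=1/Y_\ell$, and let $f_\mu$ be the same quantity with pattern $\mu$ deleted. Then
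\[
\E^*f=\E^*f_\mu=1,\qquad\E^*[f\log f]=D_\ell,\qquad\E^*[f\log(f/f_\mu)]=D_\ell-D_{\ell-1}.
\]
Since $f_\mu$ does not depend on the $\mu$-th coordinate, the subadditivity of entropy for product measures \cite[Chapter 4]{blm} gives
\[
\E^*[f\log f]-\E^*f\,\log\E^*f\le\sum_\mu\E^*\big[f\log(f/f_\mu)-f+f_\mu\big].
\]
This is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
Suppose first that $\Lambda<\infty$. The statement on the pressure follows from Proposition \ref{prop:deficit} and \eqref{eq:ZY}. By Lemma \ref{lem:tensor},
\[
\E\Delta(G_L)\ge\frac{D_{L+1}}{L+1}\ge\frac{D_L}{L+1},
\]
which is bounded away from zero. On the other hand, Lemma \ref{lem:cost}(i) gives
\[
\E\Delta(G_L)\le C\big(1+e^{R^2}\delta_0^{-2}\big)\E\<q_{12}^2\>+\frac CN+Ce^{-\kappa R^2}.
\]
Taking $R$ large and fixed, we get $\liminf_N\E\<q_{12}^2\>>0$.

It remains to treat $\theta<1$ and $b\ge1$, where the patterns are not conditioned. The pressure is bounded by \eqref{eq:Hstar}, while $A_0=\infty$. Suppose that $\E\<q_{12}^2\>\to0$ along a subsequence, and add one more pattern $x$. Lyapunov's theorem for two replicas shows that, in probability, the law of $x\cdot\sigma$ under $G_L$ converges to the centered Gaussian law with variance $b$. As $b\ge1$, the $G_L$-average of $e^{(x\cdot\sigma)^2/2}$ tends to infinity in probability. Therefore $G_{L+1}(|x\cdot\sigma|\le K)\to0$ in probability for every $K$, and the expected $G_{L+1}$-average of $(x\cdot\sigma)^2$ diverges. Since the patterns are exchangeable, this contradicts \eqref{eq:Hstar}.
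\end{proof}

\section{Fluctuation theory and critical behavior}

Until Section \ref{sec:critical} we assume $\Lambda<1$. We first compute the overlap fluctuations with the weight $Y^2$. We then show that $Y$ stays away from zero, so that the weight can be removed.

\subsection{Rescaled overlaps}

Here again $\alpha=0$ is allowed. By Lemma \ref{lem:kernel}, we can fix $\delta\in(0,\delta_0]$ and $\Lambda_1<1$ such that, for large $N$,
\begin{equation}\label{eq:dom}
\Phi^L\le e^{\Lambda_1Q^2/2}\qquad\text{whenever }|q|\le\delta .
\end{equation}
Take $\kappa$ and $\cM$ from Proposition \ref{prop:planted}, and define
\[
\cE=\cM\cap\big\{\<\one\{|q_{12}|>\delta\}\>\le e^{-\kappa N/2}\big\}.
\]
We have $\E[Y\one_{\cM^c}]=\PP(\cM^c)$, so Markov's inequality gives
\begin{equation}\label{eq:Ec}
\E[Y\one_{\cE^c}]=O(N^{-n})\qquad\text{for every }n.
\end{equation}
Let $B$ be as in Theorem \ref{th:fluct}, and let $v_m$ be the $m$-th moment of the centered Gaussian law with variance \eqref{eq:variance}.

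\begin{proposition}\label{prop:weighted}
For every even $m$, we have $\E\big[\one_\cE Y^2\,\big|\<(Q_{12}^B)^m\>-v_m\big|\big]\to0$.
\end{proposition}

\begin{proof}
For functions $f,f'$ on $\{\pm1\}^N$, define
\[
(f,f')_m=\Av_{\sigma^1,\sigma^2}\big[(Q^B_{12})^mf(\sigma^1)f'(\sigma^2)\big].
\]
This form is positive semidefinite, because $(Q^B_{12})^m$ is a non-negative combination of products $\sigma_S^1\sigma_S^2$. Its seminorm satisfies $\|\nu\|_m^2=Y^2\<(Q^B_{12})^m\>$.

\emph{Step 1: the full weight.} Under the uniform measure, $(Q,Q^B_{12})$ converges to a pair $(g,g^B)$ of standard Gaussians with correlation $\sqrt s$. Also $\Av e^{tQ^2/2}\le(1-t)^{-1/2}$ for $0\le t<1$, so \eqref{eq:dom} provides uniform integrability. By Lemma \ref{lem:kernel},
\[
\E\big[Y^2\<(Q_{12}^B)^m\one\{|q|\le\delta\}\>\big]=\Av\big[(Q_{12}^B)^m\Phi^L\one\{|q|\le\delta\}\big]\longrightarrow c_m:=\E\big[(g^B)^me^{\Lambda(g^2-1)/2}\big].
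\]
The exponential tilt gives $g$ the variance $1/(1-\Lambda)$, and therefore gives $g^B$ the variance \eqref{eq:variance}. Hence $c_m=v_mc_0$. On $\cE$ the remaining overlaps have exponentially small Gibbs weight, while $|Q_{12}^B|\le\sqrt N$. Using the case $m=0$ first, we obtain
\begin{equation}\label{eq:upper}
\limsup_N\E\|\one_\cE\nu\|_m^2\le c_m .
\end{equation}

\emph{Step 2: a low-degree part of the weight.} In the spirit of the expansion in \cite{alr} and of the low-degree method \cite{kwb}, put
\[
h_x(\sigma)=\sum_{i<j}\Gamma_{ij}\sigma_i\sigma_j,\qquad
\nu_K=\sum_{|M|\le K}\ \prod_{\mu\in M}h_{x^\mu},
\]
where $M$ runs over sets of patterns. Take $n=2$ or $n=4$ replicas. For a non-empty set $I$ of replicas, let
\[
\eta_I=\E\prod_{a\in I}h_x(\sigma^a),\qquad Q_I=\frac1{\sqrt N}\sum_i\prod_{a\in I}\sigma_i^a .
\]
Since the patterns are independent,
\begin{equation}\label{eq:multi}
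\E\prod_{a=1}^n\nu_K(\sigma^a)=\sum_{(n_I)}\frac{L!}{(L-\sum_In_I)!}\prod_I\frac{\eta_I^{n_I}}{n_I!}.
\end{equation}
The sum is over non-negative integers with $\sum_In_I\le L$ and $\sum_{I\ni a}n_I\le K$ for every $a$.

Expand $\eta_I$ by choosing one pair $\{i,j\}$ for each replica in $I$. The sign average retains the multigraphs in which all degrees are even. Consider one shape of such a multigraph, with $d$ vertices. By exchangeability, it contributes a coefficient times the average, over distinct sites $i_1,\dots,i_d$, of
\[
\prod_{t=1}^d\prod_{a\in I_t}\sigma_{i_t}^a,
\]
where the sets $I_t\subseteq I$ are non-empty. For uniform spins this average is $O(N^{-d/2})$ in $L^2$, by orthogonality. By hypercontractivity, the same holds in every $L^p$.

The coefficients are non-negative, and their sum is $\E h_x(1,\dots,1)^{|I|}$. This is bounded, by hypercontractivity in the signs of $x$ and by $\E(\sum_{i\ne j}\Gamma_{ij}^2)^2\le\E U^4$. Thus only $d=2$ matters at order $1/N$, and this shape occurs only for even $|I|$.

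Set $\Lambda_I=\Lambda$ for $|I|=2$. For $|I|=4$, pass to a subsequence along which $\alpha\,\E\sum_{i\ne j}\Gamma_{ij}^4$ converges, and call the limit $\Lambda_I$; it lies in $[0,\Lambda]$. Set $\Lambda_I=0$ for odd $|I|$. We have shown that, in every $L^p$,
\[
L\eta_I-\frac{\Lambda_I}2(Q_I^2-1)\longrightarrow0 .
\]
The $Q_I$ converge jointly to independent standard Gaussians $g_I$. Jointly with them, $Q^B_{12}$ and $Q_{34}^B$ converge to independent standard Gaussians $g^B_{12}$ and $g^B_{34}$, which are correlated only with $g_{12}$ and $g_{34}$, respectively. For a polynomial $F$ in these sub-overlaps, \eqref{eq:multi} gives
\[
\lim_{K\to\infty}\lim_{N\to\infty}\E\Av\Big[F\prod_{a=1}^n\nu_K(\sigma^a)\Big]=\E\Big[F\prod_Ie^{\Lambda_I(g_I^2-1)/2}\Big].
\]
The limit in $K$ is justified by dominated convergence, since every $\Lambda_I$ is less than one.

For $n=2$ take $F=(Q_{12}^B)^m$. For $n=4$ take $F=((Q_{12}^B)^m-v_m)((Q_{34}^B)^m-v_m)$; the right side then factorizes and vanishes, whatever the subsequence. We obtain
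\begin{equation}\label{eq:low}
\lim_K\lim_N\E\|\nu_K\|_m^2=c_m,\qquad
\lim_K\limsup_N\E\big[(\|\nu_K\|_m^2-v_m\|\nu_K\|_0^2)^2\big]=0 .
\end{equation}

\emph{Step 3: comparison.} The sign average gives $\E\psi_x(\sigma^1)h_x(\sigma^2)=\eta_{\{1,2\}}$. It follows that $\E(\nu,\nu_K)_m=\E\|\nu_K\|_m^2$. For fixed $K$ and $m$, the quantity $|(\nu,\nu_K)_m|$ is at most $Y$ times a power of $N$. Hence \eqref{eq:Ec} yields
\[
\E\|\one_\cE\nu-\nu_K\|_m^2=\E\|\one_\cE\nu\|_m^2-\E\|\nu_K\|_m^2+o(1).
\]
By \eqref{eq:upper} and \eqref{eq:low}, this tends to zero as $N\to\infty$ and then $K\to\infty$. By the Cauchy--Schwarz inequality, $\|\one_\cE\nu\|_m^2-\|\nu_K\|_m^2\to0$ in $L^1$ in the same double limit. We apply this to $m$ and to $0$, and conclude by the second part of \eqref{eq:low}.
\end{proof}

\subsection{Removing the weight}

The following stopping argument is related to the martingale approach of Comets and Neveu \cite{cn}, with the number of patterns playing the role of time.

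\begin{proof}[Proof of Theorem \ref{th:fluct}]
We claim that there is a constant $C_0$ such that, for every $\eps>0$,
\begin{equation}\label{eq:C0}
\limsup_N\ \max_{\ell\le L}\ N\,\E\big[\one\{Y_\ell\ge\eps\}\Delta(G_\ell)\big]\le C_0 .
\end{equation}
It suffices to consider a sequence $\ell=\ell_N$ with $\ell/N\to a\in[0,\alpha]$. We apply the previous subsection to the network with $\ell$ patterns.

By \eqref{eq:Ec}, the event $\{Y_\ell\ge\eps\}\cap\cE^c$ has probability $o(1/N)$. Its contribution vanishes, since $\Delta\le C$. On $\cE$, Lemma \ref{lem:cost}(i) with $R=\log N$ gives $N\Delta(G_\ell)\le C(\<Q^2\>+1)+o(1)$. Proposition \ref{prop:weighted}, with $m=2$ and $B$ the set of all neurons, gives
\[
\limsup_N\E\big[\one\{Y_\ell\ge\eps\}\one_\cE\<Q^2\>\big]\le\frac1{1-a\lambda}\le\frac1{1-\Lambda}.
\]
This proves \eqref{eq:C0}, with $C_0$ independent of $\eps$.

Let $\tau$ be the first $\ell\le L$ with $Y_\ell<\eps$, and let $\tau=L$ if there is none. We have $\E Y_\tau=1$ and $\varphi\ge0$. Therefore
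\[
\Big(\log\frac1\eps-1\Big)\PP(Y<\eps)\le\E\varphi(Y_\tau-1)=-\E\log Y_\tau=\sum_{\ell<L}\E\big[\one\{\tau>\ell\}\Delta(G_\ell)\big]\le\alpha C_0+o(1).
\]
Together with $\E Y=1$, this shows that $\log Y$ is tight. By \eqref{eq:ZY}, this is part (a).

By tightness and \eqref{eq:Ec}, we have $\PP(\cE)\to1$. Proposition \ref{prop:weighted} now gives part (b) for even $m$. Odd moments vanish by spin-flip symmetry.
\end{proof}

\subsection{Behavior at the critical surface}\label{sec:critical}

\begin{proof}[Proof of Theorem \ref{th:main}(a) and (c)]
By \eqref{eq:Hstar}, \eqref{eq:basic} and \eqref{eq:ZY}, $N^{-1}\log Y$ is bounded in $L^2$. For $\Lambda<1$, the tightness of $\log Y$ therefore gives $A_N\to A_0$. By \eqref{eq:Hstar}, the functions $A_N$ are Lipschitz in $\beta$, uniformly in $N$. As $A_0$ is continuous at $\beta_c$, the convergence extends to $\Lambda=1$.

Thus $D_L=o(N)$ whenever $\Lambda\le1$. Since $\E(\log Y)_+\le1$, it follows that $\E|\log Y|=o(N)$. By Proposition \ref{prop:planted} and Markov's inequality, with probability tending to one,
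\[
Y\<\one\{|q_{12}|>\delta\}\>\le e^{-\kappa N/2}\qquad\text{and}\qquad Y\ge e^{-\kappa N/4}.
\]
This proves (a).

For (c), raise the inverse temperature from $\beta_c$ to $\beta$, keeping the same patterns. The Gibbs probability of any two-replica event is multiplied by at most $\exp((\beta/\beta_c-1)H_*)$, where $H_*$ is evaluated at $\beta_c$. By part (a) at $\beta_c$ and Markov's inequality for $H_*$,
\[
\limsup_N\E\<q_{12}^2\>\le\delta^2+C_\delta(\beta-\beta_c).
\]
Let $\beta\downarrow\beta_c$, and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $G'$ be the Gibbs measure without the first pattern. On the support of $\xi^1$, the law of the spins in the full network is the marginal of $G'$ reweighted by $\psi_{x^1}$. The size of this support and the maximum of $|\log\psi_{x^1}|$ are tight. Hence, along any subsequence, $\E d_N\to0$ if and only if this marginal of $G'$ becomes uniform in probability.

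The support is independent of $G'$. The Fourier coefficient of $G'$ on a uniformly random set of $n$ sites has mean square $\E\<q_{12}^n\>_{G'}+O(n^2/N)$. So the condition is equivalent to $\E\<q_{12}^2\>_{G'}\to0$. We conclude by Theorem \ref{th:main}, applied with $L-1$ patterns.
\end{proof}

\section{Conclusions and outlooks}

For symmetric sub-Gaussian entries, linear load and zero field, the Hopfield network with diluted patterns loses ergodicity exactly at $\Lambda=1$, for every $0\le\theta\le1$. As long as the number of non-zero entries per pattern diverges, the surface is that of Amit, Gutfreund and Sompolinsky, with $\beta$ replaced by $\beta\gamma/2$. It then depends neither on $\theta$ nor on the law of the entries. At finite connectivity it depends on that law through \eqref{eq:sparse}, and it ends at the percolation threshold $\alpha\gamma^2/4=1$ as the temperature goes to zero.

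Two qualitative predictions of \cite{source} are confirmed, although the surface is different. The transition is continuous, and the limiting variances of all the sub-overlaps considered here have their pole at the same place.

Beyond the surface we have shown only that the overlap is non-zero and that the pressure is smaller than $A_0$. The main question left open here is whether replica symmetry is broken throughout that region at finite connectivity, as it is for undiluted Gaussian patterns \cite{ccm}. Biased patterns and external fields will need further ideas, since they destroy the gauge symmetry on which the planted system and Lemma \ref{lem:tensor} rely.

\end{document}
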